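# Wide Neurons versus Many Neurons in MinMax Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A MinMax network is a sum of $J$ neurons, each the maximum or minimum of affine basic neurons. Lohmiller, Gassert and Slotine [1] recommend several small neurons in place of one large neuron, because this makes their constrained learning step cheaper. This paper asks what the grouping does to the cost landscape. Call a topology trap-free if, for all measured values and all initial weights, some path of non-increasing cost leads to zero error.

Take $M$ Gaussian inputs in dimension $N$, with $C\log M\le N\le M/C$, and let $K$ be the size of the largest neuron. With high probability the following hold for all topologies at once:

- If $K\ge C(M/N)\log(M/N)$ or $J\ge M-N-1$, the topology is trap-free.
- If $K\le cM/N$ and $J\le cM$, there is a strict local minimum of positive cost for an open set of measured values. This holds for every mixture of neuron sizes and signs.

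Size and number of neurons therefore cannot be traded against each other, except within these constant and logarithmic factors. One neuron with $O(M\log M)$ weights is trap-free, while networks with order $M^2$ weights need not be.

## 1 Introduction

We consider the networks of [1],

$$\hat y=\sum_{j=1}^J s_j\varphi_{W_j},\qquad \varphi_W=\max(w_1,\dots,w_K)\quad\text{for } W=(w_1,\dots,w_K).$$

Each basic neuron $w_k$ is an affine function on $\mathbb R^N$, identified with its weight vector. The sign $s_j=1$ gives a max neuron and $s_j=-1$ a min neuron. The *topology* is the list of signs $s_j$ and sizes $K_j\ge2$.

There are $M\ge N+2$ measurements, with inputs $x_m\in\mathbb R^{N+1}$ augmented by a last coordinate $1$. We assume general position, meaning that any $N+1$ of the $x_m$ are linearly independent. A function $f$ is identified with its vector of values $f(m)$ at the inputs, and $\mathcal L\subset\mathbb R^M$ denotes the affine functions. The cost is $V=\frac12|\hat y-y|^2$. The letters $c,C$ denote positive absolute constants.

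Adding $d_j$ to all basic neurons of neuron $j$, with $\sum_j s_jd_j=0$, leaves $\hat y$ unchanged. A *trap* is a local minimum with $V>0$ that is strict up to these shifts. No path of non-increasing cost escapes from a trap, so a topology with a trap is not trap-free.

Earlier guarantees count neurons: about $M$ of them give descent paths to a global minimum [2, 3]. For ReLU networks, whose neurons have two pieces, this is nearly sharp on specially designed data [4]; see also [5]. With about $M/N$ ReLUs, most activation patterns already have no bad differentiable minimum [6]. For one max and one min neuron, convergence is known from a suitable initialization [7]. To our knowledge, the joint effect of the number and the size of the neurons has not been determined.

One might expect only the total number of basic neurons to matter. The next example indicates why this fails for $N\ge2$.

**Example 1.1:** On the line, $\max(0,x,2x-1)=x_++(x-1)_+$. With its edges held in place, this neuron still has two independent scales. In the plane, a continuous function that is affine on the three cells of $\max(0,x_1,x_2)$ equals $0$, $ax_1$, $bx_2$ on them, up to an affine function. Continuity on the diagonal forces $a=b$, so only one scale is left. $\Box$

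Such indecomposable convex functions are classical [8]. We show that measurement errors can hold the edges of order $M$ of them in place at once, each with order $M/N$ pieces. Every neuron then contributes a single degree of freedom, whatever its size.

Section 2 derives the trap-free topologies. Section 3 describes how errors lock a neuron, and Section 4 builds the traps. Each theorem follows its proof.

## 2 Trap-free topologies

An *assignment* gives each measurement, in each neuron, to one basic neuron attaining the maximum, called its *owner*. The weights compatible with an assignment form a closed polyhedral cone, or *region*. It is the set defined by the inequality constraints of [1], and $\hat y$ is linear on it.

**Definition 1** *The inputs are $\kappa$-neighbourly if, for every set $A$ of at most $\kappa$ inputs, some affine function vanishes on $A$ and is positive at all other inputs.*

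**One wide neuron.** Let the inputs be $\kappa$-neighbourly, which forces $\kappa\le N$. For $|A|\le\kappa$ and any $v\in\mathbb R^M$ there is an affine $u$ with

$$u=v\ \text{ on } A,\qquad u\le v\ \text{ at all inputs.}\tag{1}$$

To find it, interpolate $v$ on $A$ and subtract a large multiple of the function in Definition 1.

Consider a neuron $W$ of size at least $M/\kappa$. If one of its basic neurons owns more than $\kappa$ measurements, another one, $w$, owns fewer than $\kappa$. Let $A$ consist of the measurements of $w$ and one measurement $m$ of the former. Move $w$ along a segment to the function (1) with $v=\varphi_W$. The output stays constant, and $m$ can now be reassigned to $w$.

After at most $M$ such moves, no basic neuron owns more than $\kappa$ measurements. Now let $v$ be the output of this neuron that would give $\hat y=y$, and apply (1) to each owned set. This gives a zero of $V$ in the current region, and $V$ does not increase on the segment to it.

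**Many neurons.** Now allow any inputs in general position. There are finitely many regions, and on each of them $V$ is convex and attains its minimum. So among the weights reachable by non-increasing paths, there are some of least cost.

Suppose that their error $r=y-\hat y$ is not zero. Shifting and scaling a neuron cannot lower the cost, so $r\perp\mathcal L$ and $r\perp\varphi_{W_j}$ for all $j$.

Call a basic neuron *spare* if it owns nothing under some assignment. Among any $M-N-1$ neurons we can produce a spare one without changing $\hat y$. Indeed, $r^\perp/\mathcal L$ has dimension $M-N-2$, so these neurons satisfy a relation $\sum_j\gamma_js_j\varphi_{W_j}\in\mathcal L$ with $\max_j\gamma_j=1$. Scale $W_j$ by $1-t\gamma_j$ for $0\le t\le1$, and cancel the affine change by a shift. At $t=1$ all basic neurons of one neuron coincide.

Let input $m$ be a vertex of the convex hull of the support of $r$. Choose an affine $d$ that is positive at $m$ and negative on the rest of the support. Suppose a neuron with $s_jr_m>0$ has a spare basic neuron. Move it along a segment onto the owner of $m$, which leaves $\hat y$ unchanged, and then in direction $d$. The cost has one-sided derivative $-s_jr_md(m)<0$, contradicting minimality.

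A spare basic neuron of the required sign is available if that sign has $M-N-1$ neurons, or one neuron of size greater than $M$. For $1$-neighbourly inputs either sign will do, since every input is a vertex and $r\perp\mathcal L$ takes both signs. We have proved:

**Theorem 1** *A topology is trap-free in each of the following cases.*

*(a) The inputs are $\kappa$-neighbourly and $\max_jK_j\ge M/\kappa$.*

*(b) The inputs are $1$-neighbourly and $J\ge M-N-1$.*

*(c) Each of the two signs has at least $M-N-1$ neurons, or a neuron with $K_j>M$.*

Note that the rescaling argument is that of Haeffele and Vidal [2]. For $N=1$, a neuron without spare basic neurons is an affine function plus $K_j-1$ separately scalable hinges. The same argument then needs only $\sum(K_j-1)\ge M-2$ for each sign, regardless of the grouping.

Note also that merely fitting the data requires much less. For $\kappa$-neighbourly inputs, $V=0$ is attainable whenever

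$$\kappa\sum_j(K_j-1)\ge M.\tag{2}$$

To see this, set one basic neuron of each neuron to zero. Choose a level $b$ such that the measurements above $b$ can be shared among the remaining basic neurons of the max neurons, at most $\kappa$ each, and those below $b$ likewise among the min neurons. Use (1) with $v=|y-b|$ on each group and $v=0$ elsewhere, and shift the output by $b$.

## 3 Locked neurons

For $r\in\mathbb R^M$, a neuron $W$ and a direction $D=(d_1,\dots,d_K)$, put

$$\Phi_r(W;D)=\sum_m r_m\max\{d_k(m):\ w_k(m)=\varphi_W(m)\}.$$

For small $D$ this equals $\langle r,\varphi_{W+D}-\varphi_W\rangle$. It is linear in $r$, and Lipschitz and positively homogeneous in $D$. The directions $tW+(d,\dots,d)$ are called *trivial*. If $r\perp\mathcal L,\varphi_W$, adding a trivial direction does not change $\Phi_r$.

**Definition 2** *The vector $r$ locks $W$ if $r\perp\mathcal L,\varphi_W$ and $\Phi_r(W;D)<0$ for every non-trivial $D$.*

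By compactness there is then $a>0$ with

$$\Phi_r(W;D)\le-a|D|\quad\text{for all } D \text{ orthogonal to the trivial directions.}\tag{3}$$

Hence locking survives small perturbations of $r$ that are orthogonal to $\mathcal L$ and $\varphi_W$.

**Adding a basic neuron.** For an affine $u$ and $\nu\in\mathbb R^M$, the one-sided derivative of $\langle\nu,(u-\varphi_W)_+\rangle$ as $u$ moves in direction $d$ is

$$\psi_\nu(d)=\sum_{u(m)>\varphi_W(m)}\nu_m\,d(m)+\sum_{u(m)=\varphi_W(m)}\nu_m\,d(m)_+ .$$

**Definition 3** *The vector $\nu$ pins $u$ on $W$ if $\langle\nu,(u-\varphi_W)_+\rangle=0$ and $\psi_\nu(d)<0$ for all $d\ne0$.*

The values of $\nu$ where $u<\varphi_W$ play no role in this definition.

Suppose that $r$ locks $W$, that $\nu\perp\mathcal L,\varphi_W$ pins $u$ on $W$, and that

$$u\le\varphi_W\ \text{ on the support of } r,\ \text{ with equality only where } r_m<0.\tag{4}$$

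Put $W^+=(W,u)$. Both $r$ and $\nu$ are orthogonal to $\varphi_{W^+}$. Any direction $(D,d)$ can be changed by a trivial one so that (3) applies to $D$. By (4),

$$\Phi_r(W^+;D,d)\le\Phi_r(W;D)\le-a|D|.$$

Since $\Phi_\nu(W^+;0,d)=\psi_\nu(d)$, we also have $\Phi_\nu(W^+;D,d)\le-a'|d|+a''|D|$ for some $a',a''>0$. So $r+\varepsilon\nu$ locks $W^+$ for $0<\varepsilon<a/a''$.

Pins will be built from a set $Z$ of measurements with $u=\varphi_W$ and a set $Q$ with $u>\varphi_W$. Suppose $\varphi_W$ agrees with one affine function at $N+1$ points of $Q$, but not on all of $Q$. Then $\mathcal L$ and $u-\varphi_W$ span $N+2$ dimensions on $Q$. So there is $\nu$, supported on $Z\cup Q$, with

$$\nu=-1\text{ on }Z,\qquad\sum_Q\nu_mx_m=\frac12\sum_Zx_m,\qquad\sum_Q\nu_m(u-\varphi_W)(m)=0.\tag{5}$$

The first two conditions give

$$\psi_\nu(d)=-\frac12\sum_Z|d(m)|.\tag{6}$$

In particular, $\nu$ pins $u$ if $|Z|=N+1$.

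**From locks to traps.** Suppose that $s_jr$ locks $W_j$ for every $j$, and that the $\varphi_{W_j}$ are linearly independent modulo $\mathcal L$. Let $y=\hat y+r$. A small change $(D_j)$ of the weights changes the cost by

$$-\sum_j\Phi_{s_jr}(W_j;D_j)+\frac12|\Delta\hat y|^2 .$$

This is positive unless every $D_j=t_jW_j+(d_j,\dots,d_j)$ is trivial and $\Delta\hat y=0$. In that case independence gives $t_j=0$ and $\sum_js_jd_j=0$. So the weights form a trap.

Write a nearby $y'$ as $\hat y'+r'$, where $\hat y'$ is its orthogonal projection onto the span of $\mathcal L$ and the $\varphi_{W_j}$. Positive rescalings and a shift of the neurons realize $\hat y'$, and $s_jr'$ still locks them. So the trap persists. This proves:

**Theorem 2**

*(a) If $r$ locks $W$ and $\nu\perp\mathcal L,\varphi_W$, then $r+\varepsilon\nu$ locks $W$ for small $\varepsilon>0$.*

*(b) If in addition $\nu$ pins $u$ on $W$ and (4) holds, then $r+\varepsilon\nu$ locks $(W,u)$ for small $\varepsilon>0$.*

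*(c) If $s_jr$ locks $W_j$ for all $j$, and the $\varphi_{W_j}$ are independent modulo $\mathcal L$, then there is a trap for every $y$ near $\hat y+r$. Its cost tends to $\frac12|r|^2$ as $y\to\hat y+r$.*

Note that the points of $Z$ are the measurements on the convex side of an edge in [1], for which the Lagrangian constraint stays active.

## 4 Traps for random inputs

Let $N\ge2$, and let the inputs be independent with a common log-concave density. For a small constant $c$, put

$$n=\lfloor cM\rfloor,\qquad K=\lfloor cM/(N+\log M)\rfloor,$$

and assume $K\ge2$. Steps 1 to 5 build a *block* of up to $n$ locked neurons from at least $c_1M$ such inputs. The absolute constant $c_1$ is fixed in Step 6 and does not depend on $c$. Step 6 joins four blocks.

**Step 1: a planar chart.** Call the first $N-2$ inputs of the block its *axle*. All basic neurons of the block will vanish there. The affine functions vanishing on the axle form a three-dimensional space. For a basis $Y_1,Y_2,Y_3$ of it, define $p=(Y_1,Y_2)/Y_3$ on $\{Y_3>0\}$.

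Every affine function of $p$, multiplied by $Y_3$, is a basic neuron vanishing on the axle. This multiplication preserves comparisons on $\{Y_3>0\}$. We may therefore describe basic neurons by affine functions of $p$. Inner products always refer to the basic neurons themselves.

The basis can be chosen so that $p$ has density at least an absolute constant $c_0$ on $[-10,10]^2$. We use the fact that an isotropic log-concave density in dimension 2 or 3 is bounded below by an absolute constant on the centred ball of radius $1/9$ [9, Theorem 5.14].

For $N=2$, take $Y_3=1$ and rescaled isotropic coordinates. For $N\ge3$, no nonzero constant vanishes on the axle, so $Y$ has a log-concave density on $\mathbb R^3$. Choose the basis so that $Y$ has identity covariance and mean $(0,0,T)$ with $T\ge0$. Its density is bounded below on the box

$$|Y_1|,|Y_2|\le\tfrac1{20},\qquad T+\tfrac1{40}\le Y_3\le T+\tfrac1{20}.$$

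Now multiply $Y_1,Y_2$ by $A=200(T+\frac1{20})$. For $Y_3$ in this range, the square $[-10,10]^2$ corresponds to a part of the box, with Jacobian $(Y_3/A)^2\ge400^{-2}$. This gives $c_0$.

Put $\eta=10^{-3}$ and $h=\eta/\sqrt K$, and let $\delta\le\eta$ be the absolute constant chosen in Step 2. We require that

- every disc of radius $\delta h$ in $[-10,10]^2$ contains at least $N+1$ measurements;
- the disc of radius $0.1$ around $(2.5,4)$ contains at least $2n+1$ measurements.

For the first condition it suffices to check the $O(K)$ cells of a grid of mesh $\delta h/2$. Each has expected count at least a constant times $M/K\ge(N+\log M)/c$. The last disc has expected count at least a constant times $M$. By Chernoff's bound, both conditions hold with probability at least $1-1/(8M)$ if $c$ is small.

**Step 2: a honeycomb with measurements on its edges.** Use the coordinate $q=p/h$. In the triangular lattice of spacing 1, let row $i\ge0$ consist of the sites

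$$\Big(l-\frac{i+1}2,\,-\frac{\sqrt3}2\,i\Big),\qquad l=0,\dots,i+1.$$

List them row by row, with the two ends of each row last, and keep the first $K$ sites $\sigma_1,\dots,\sigma_K$. Thus $\sigma_1=(-\frac12,0)$ and $\sigma_2=(\frac12,0)$. Each $\sigma_k$ with $k\ge3$ forms a unit triangle with two earlier sites $\sigma_\alpha,\sigma_\beta$. Chains of triangles are Shephard's device for proving indecomposability [10].

The maximum of the functions $a_k(q)=\sigma_k\cdot q-\frac12|\sigma_k|^2$ has the Voronoi cells of the sites as its pieces. For $k\ge3$ we mark three points:

- the two points on the bisector of $\sigma_k,\sigma_\alpha$ at distance $0.1$ from their midpoint, with *partner* $\alpha$;
- the midpoint of $\sigma_k,\sigma_\beta$, with partner $\beta$.

For $k=2$ we mark only the first two points, with $\alpha=1$.

We now construct affine functions $w_k$ with

$$|w_k(q)-a_k(q)|\le\eta\,(1+|q-\sigma_k|).\tag{7}$$

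Let $w_1=a_1$. Consider a marked point of $k$ with partner $l$. By (7), $a_k-w_l$ has absolute value at most $1.6\eta$ there, and its gradient has length between $1-\eta$ and $1+\eta$. So it has a zero within $2\eta$ of the marked point. Choose a measurement within $\delta$ of that zero. At this measurement $|a_k-w_l|\le2\delta$, and we require $w_k=w_l$ there. For $k=2$ we add the condition $w_2(\sigma_2)=a_2(\sigma_2)$.

These conditions determine $w_k$. They give $|w_k-a_k|\le2\delta$ at three points, each within $3\eta$ of a vertex of a fixed non-degenerate triangle near $\sigma_k$. So (7) holds for a small absolute $\delta$. Errors do not accumulate, because each measurement is chosen near the zero line of $a_k-w_l$ rather than that of $a_k-a_l$. Let $Z_k$ consist of the axle and the measurements chosen for $k$. Then $|Z_2|=N$, and $|Z_k|=N+1$ for $k\ge3$.

Within $0.03$ of a marked point, the two sites concerned are at distance at most $0.54$. Every other site is at some distance $\rho\ge0.73$. Since

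$$\tfrac12(\rho^2-0.54^2)>\eta\,(\rho+2.54),$$

both $w_k$ and its partner exceed all other basic neurons there.

Move each marked point of $k$ by $0.02$, perpendicular to its bisector, to the side of $\sigma_k$. Let $Q_k$ be the set of measurements within $0.01$ of the moved points. Define $Q_1$ likewise from the marked points of $2$, on the side of $\sigma_1$. By (7), $w_k$ is the unique largest basic neuron on $Q_k$.

Write $g_k=\max(w_1,\dots,w_k)$. For $k\ge3$, the set $Q_k$ contains $N+1$ points with $g_{k-1}=w_\alpha$ and further points with $g_{k-1}=w_\beta>w_\alpha$.

Finally, let $q_2\ge\max(1,|q_1|)$. For a site $\sigma_k$ in row $i\ge1$,

$$\max(a_1,a_2)-a_k\ge\tfrac i2\big(\sqrt3\,q_2-|q_1|\big)\ge0.36\,i\,q_2,$$

while the two errors (7) total at most $8\eta\, i\,q_2$. Return to the coordinate $p$ and multiply all $w_k$ by $2h$. Then

$$w_k<g_2\quad\text{for }k\ge3\text{ and }p_2\ge\max(1,|p_1|).\tag{8}$$

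Moreover, $w_1$ and $w_2$ are within $0.02$ of $-p_1$ and $p_1$ for $|p|\le8$. All row numbers are at most $\sqrt{2K}$. So, apart from the axle, all $Z_k$ and $Q_k$ lie in $|p|\le0.01$.

**Step 3: locking all sizes at once.** Put $G_k=(w_1,\dots,w_k)$. Choose $r$ supported on $Z_2\cup Q_1\cup Q_2$ with

$$r=-1\text{ on }Z_2,\qquad\sum_{Q_1}r_mx_m=\sum_{Q_2}r_mx_m=\frac12\sum_{Z_2}x_m .$$

Then $r\perp\mathcal L,g_2$ and $\Phi_r(G_2;D)=-\frac12\sum_{Z_2}|(d_1-d_2)(m)|$. This vanishes only if $d_1-d_2$ is a multiple of $w_1-w_2$, so $r$ locks $G_2$.

Suppose that $r$ locks $G_2,\dots,G_{k-1}$, is negative on the axle, and is supported on the sets $Z_l,Q_l$ with $l<k$. By Step 2, (4) holds for $W=G_{k-1}$ and $u=w_k$. Formula (5) with $Z_k,Q_k$ gives a pin $\nu$.

The increment $g_l-g_{l-1}$ vanishes on $Q_1,\dots,Q_{l-1}$ and is positive on $Q_l$. Hence a basis of $\mathcal L$, together with $g_2,\dots,g_{k-1}$, is independent on $Q_1\cup\dots\cup Q_{k-1}$. Give $\nu$ values on this set so that it is orthogonal to all these functions. It remains a pin, since $w_k<g_{k-1}$ there. By Theorem 2(a) and (b), $r+\varepsilon\nu$ locks $G_2,\dots,G_k$.

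By induction, one vector $r$ locks $G_2,\dots,G_K$. It is negative on the axle, and the rest of its support lies in $|p|\le0.01$.

**Step 4: many different neurons.** Choose measurements $z_\pm$ within $\delta h$ of $(\pm1,3)$. Let $u_0$ be the affine function of $p_1$ that equals $g_2$ at $z_\pm$. Let $\ell$ be $p_2$ minus an affine function of $p_1$, chosen to vanish at $z_\pm$. Put $u_t=u_0+t\ell$ for $1\le t\le2$. For $|p_1|\le3$ and $|p_2|\le5$,

$$\big|\,u_t-g_2-\big(1+t(p_2-3)-|p_1|\big)\big|\le0.1 .$$

Together with (8), this gives the following picture, in which all discs have radius $0.1$.

- On $|p|\le0.01$ we have $u_t<g_2$. So (4) holds for $u_t$ and every $G_k$.
- On the discs around $(\pm1,4)$ we have $u_t>g_2$. On the left one $w_1>w_2$, and on the right one $w_2>w_1$. Let $Q$ be the set of measurements in these two discs.
- On the disc around $(2.5,4)$ we have $g_2=w_2$, $\ell>0$ and $u_1<w_2<u_2$.
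- On the disc around $(1,2)$, $w_2$ exceeds $u_t$ and every other $w_k$. Let $\Omega\subset\mathbb R^N$ be the preimage of this disc. It is convex and has probability at least $c_2=c_0\pi/100$.

Each measurement in the disc around $(2.5,4)$ has a threshold $t\in(1,2)$ at which $u_t=w_2$. The thresholds are distinct. Otherwise $u_t-w_2$ would vanish on the axle, at $z_+$ and at two more inputs, hence identically, although it is positive at $z_-$.

Choose such measurements $m_0,\dots,m_{2n}$, with thresholds $t_0<\dots<t_{2n}$. For $\nu^1$ supported on them,

$$\Lambda(t):=\langle\nu^1,(u_t-g_2)_+\rangle=\sum_i\nu^1_{m_i}\,\ell(m_i)\,(t-t_i)_+ .$$

Choose $\nu^1$ so that $\Lambda(t_i)=-1$ for odd $i$, $\Lambda(t_i)=0$ for even $i$, and the slope after $t_{2n}$ is negative. At each $t\in\{t_2,t_4,\dots,t_{2n}\}$ we then have $\Lambda(t)=0$ and $\psi_{\nu^1}(\pm\ell)<0$.

Let $Z$ consist of the axle and $z_\pm$. Take $\nu^0$ from (5), with $W=G_2$ and $u=u_1$. Since $\ell$ vanishes on $Z$, the same $\nu^0$ satisfies (5) for every $u_t$. By (6), $\psi_{\nu^0}\le0$, with equality only at multiples of $\ell$. By compactness of the unit sphere, $\nu=\nu^0+\varepsilon'\nu^1$ pins all of $u_{t_2},u_{t_4},\dots,u_{t_{2n}}$ on $G_2$ for small $\varepsilon'>0$.

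Give $\nu$ values on $Q_1\cup Q_2$ so that $\nu\perp\mathcal L,g_2$. On the support of $\nu$ we have $g_k=g_2$ for all $k\ge2$, by (8) and Step 2. So $\nu\perp g_k$, and $\nu$ pins the same functions on every $G_k$. By Theorem 2(b), a single vector $r+\varepsilon\nu$ locks all the neurons

$$(w_1,\dots,w_k,u_{t_{2j}}),\qquad 2\le k\le K,\quad1\le j\le n.\tag{9}$$

Given sizes $3\le K_j\le K$, let $W_j$ be the neuron (9) with $k=K_j-1$. The function $\varphi_{W_j}-w_2$ vanishes on $Q_2$, which has at least $N+1$ points. At $m_{2i-1}$ it is positive for $j\ge i$ and zero for $j<i$. Hence the $\varphi_{W_j}$ are independent modulo $\mathcal L$ on the inputs of the block.

**Step 5: neurons of size two.** For a block of such neurons, take $W_j=(w_2,u_{t_{2j}})$, and let $Z$ consist of the axle and $z_+$ only. Choose $\nu^0$ by the first two conditions of (5). The third, with $w_2$ in place of $\varphi_W$, is automatic because $u_t-w_2$ is affine and vanishes on $Z$. Keep $\nu^1$, and give $\nu=\nu^0+\varepsilon'\nu^1$ values on $Q_2$ so that $\nu\perp\mathcal L$. Then $\nu\perp\varphi_{W_j}$.

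Fix $t=t_{2j}$. Modulo trivial directions, $D=(0,d)$ with $d$ taken modulo $u_t-w_2$, and $\Phi_\nu(W_j;D)=\psi_\nu(d)$. On this quotient, $\psi_{\nu^0}\le0$ vanishes only at multiples of $\ell$, and $\psi_{\nu^1}(\pm\ell)<0$. So $\nu$ locks every $W_j$ for small $\varepsilon'$. Independence follows as in Step 4, and $w_2$ is again the only active basic neuron on $\Omega$.

**Step 6: both signs.** Sort the neurons into four classes, by sign and by whether $K_j=2$. Split the inputs into four quarters. Build block $b$ from the set $S_b$ of inputs in quarter $b$ that lie in $\Omega_1\cap\dots\cap\Omega_{b-1}$.

This intersection is convex and has probability at least $c_2^3$. So, given the earlier blocks and the index set $S_b$, these inputs are independent with a common log-concave density. With $c_1=c_2^3/10$, Chernoff's bound gives $|S_b|\ge c_1M$ except with probability $1/(8M)$. All four blocks therefore exist with probability at least $1-1/M$. This event does not depend on the topology.

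We join the non-empty classes from last to first. Suppose that $r$ is supported on $S=\bigcup_{b'>b}S_{b'}$ and that $s_jr$ locks every later neuron. Suppose also that their outputs are independent modulo $\mathcal L$ on $S$. Let $r_b$ lock the neurons of block $b$, whose sign is $s$.

By independence, there is $\nu\perp\mathcal L$ supported on $S$ such that $sr_b+\nu$ is orthogonal to all later outputs. Put

$$r'=r+\varepsilon(sr_b+\nu).$$

By Theorem 2(a), $s_jr'$ still locks the later neurons for small $\varepsilon>0$.

A neuron $W$ of block $b$ has the same unique active basic neuron throughout $S$. So $r$ and $\nu$, which are orthogonal to $\mathcal L$, contribute neither to $\Phi(W;\cdot)$ nor to the inner product with $\varphi_W$. Thus $sr'$ acts on $W$ as $\varepsilon r_b$ does, and locks it.

The outputs of block $b$ are affine on $S$ and independent modulo $\mathcal L$ on $S_b$. So independence extends to $S\cup S_b$, and the induction continues.

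At the end, Theorem 2(c) applies to $\tau r$ for every $\tau>0$. At $y=\hat y+\tau r$ the trap has cost $\frac12\tau^2|r|^2$. The best affine fit has cost at most $\frac12(\tau^2|r|^2+|\hat y|^2)$. Taking $\tau$ large gives the main result.

**Theorem 3** *There is an absolute $c>0$ with the following property. Let $N\ge2$, and let the $M$ inputs be independent with a common log-concave density on $\mathbb R^N$. With probability at least $1-1/M$, every topology with*

$$J\le cM,\qquad 2\le K_j\le\frac{cM}{N+\log M}$$

*and arbitrary signs has a trap for all $y$ in a non-empty open subset of $\mathbb R^M$. This set can be chosen so that the cost of the trap exceeds $99\%$ of the cost of the best affine fit.*

Note that for large $\tau$ the trap is not a global minimum if both signs occur or the inputs are $1$-neighbourly. Section 2 then provides a hinge with $\langle r,s_jd_+\rangle>0$, and a multiple of this hinge lowers the cost by order $\tau^2$. Under (2), the global minimum is zero. The existence of an error-free solution, which [1] aims for when creating neurons, therefore does not by itself ensure convergence to one.

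**Example 4.1:** Take standard Gaussian inputs with $C\log M\le N\le M/C$. With probability at least $1-Ce^{-cN}$, they are $\kappa$-neighbourly for $\kappa=\lfloor cN/\log(M/N)\rfloor\ge1$ [11, 12]. With $K=\max_jK_j$, Theorems 1 and 3 give

| | $K\le cM/N$ | $K\ge C(M/N)\log(M/N)$ |
|---|---|---|
| $J\le cM$ | traps | trap-free |
| $J\ge M-N-1$ | trap-free | trap-free |

One neuron with $2\lceil M/\kappa\rceil$ basic neurons has $O(M\log(M/N))$ weights and is trap-free. Regroup the same basic neurons into $O(\log(M/N))$ neurons of size between $2$ and $cM/N$. By (2) the network still fits all measured values, but it now has traps.

Traps remain when more neurons of size $\lfloor cM/N\rfloor$ are added, up to $J=\lfloor cM\rfloor$. The network then has order $M^2$ weights. Conversely, every topology with more than $CM^2\log(M/N)$ weights lies in the last row or column of the table. $\Box$

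## 5 Summary

For Gaussian inputs, this paper determines up to one logarithmic factor how large a MinMax topology must be in order to be trap-free:

- One neuron of size about $M/N$ suffices, because its basic neurons can pass measurements to each other at constant cost. About $M$ neurons of any size also suffice (Theorem 1).
- Below both thresholds, no combination of sizes and signs suffices. A single error vector can lock every neuron up to scale and shift (Theorems 2 and 3).

The number of weights that excludes traps is thus about $M$ for the best grouping and about $M^2$ for the worst. The cheaper Lagrangian step of small neurons has to be weighed against this.

We have not determined whether the factor $\log(M/N)$ is needed, nor the best constant in $J\le cM$. Theorem 3 also leaves open how often learning from a random initialization ends in a trap.
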